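\documentclass[aps,prl,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bbm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{Sharp threshold for the rate of oblivious transfer\\
against a receiver with noisy quantum storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A strong converse for the quantum capacity of an adversary's memory makes
oblivious transfer possible, but the rates of known protocols fall to zero as
the memory comes close to holding all the transmitted qubits. We show that this
loss is avoidable and find the optimal rate. Two parties exchange $n$ noiseless
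qubits, with free classical communication and one waiting time. A dishonest
sender is unrestricted. The quantum memory of a dishonest receiver consists of
$\nu n$ independent uses of a finite-dimensional channel with quantum capacity
$Q$. We prove that the capacity for one-out-of-two string oblivious transfer is
exactly $1/2$ bit per qubit if $\nu Q<1$, and zero if $\nu Q>1$. Thus security
against a receiver who can store $99\%$ of the qubits perfectly costs nothing in
asymptotic rate. The protocol runs in polynomial time, sends BB84 states, and
needs no quantum storage during the wait. Its main step is a public hash that
hides the receiver's measurement record from the sender but nearly determines it
for the environment of his memory.
\end{abstract}

\maketitle

A strong converse says that the fidelity of transmission vanishes at rates above
capacity. Sharma and Warsi \cite{SW} gave a Gallager-type bound on this fidelity
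for quantum information, and named two-party cryptography as an application: a
memory that obeys a strong converse cannot keep enough qubits for its owner to
cheat. The exponential strong converse has since been proved for degradable and
antidegradable channels \cite{Kondra}, and then for all finite-dimensional
channels \cite{CT,BT}. Here we ask how much cryptography it provides.

The basic task is oblivious transfer (OT), from which any two-party computation
can be built \cite{Kilian}. Alice obtains two random $\ell$-bit strings and Bob
obtains the one he chooses. She must not learn his choice, and he must not learn
the other string. Quantum communication alone cannot achieve this \cite{Lo}. It
becomes possible if the protocol includes a wait during which a dishonest Bob has
only bounded \cite{DFSS,DFRSS} or noisy \cite{WST,KWW} quantum storage. Berta,
Fawzi and Wehner \cite{BFW} linked security to the strong converse for quantum
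information. Dupuis, Fawzi and Wehner \cite{DFW} obtained security against
memories that hold nearly all the qubits sent. See Ref.~\cite{Lupo} for later
work on rates.

The rates in these works shrink as the memory improves, and for a simple reason.
Suppose that Alice sends $n$ BB84 qubits, which an honest Bob measures one by one.
A dishonest Bob can store $q$ of them until the bases are announced and treat the
others honestly. He then lacks only about $(n-q)/2$ bits of Alice's data. It is
natural to expect that $\ell$ is limited by the deficit $n-q$ in every protocol.

We prove that it is not. Let $C_{\rm OT}(\cN,\nu)$ be the best asymptotic ratio
$\ell/n$ when $n$ noiseless qubits are exchanged, there is one waiting time, a
dishonest Alice is unrestricted, and a dishonest Bob has the memory
$\cN^{\otimes\lfloor\nu n\rfloor}$. With $Q$ denoting the quantum capacity,
\begin{equation}\label{main}
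C_{\rm OT}(\cN,\nu)=
\begin{cases}1/2,&\nu Q(\cN)<1,\\ 0,&\nu Q(\cN)>1.\end{cases}
\end{equation}
We know of no earlier determination of this capacity, even for noiseless bounded
storage. Table~\ref{tab} gives a comparison. Our protocol does not depend on the
memory, and Theorem~\ref{direct} also covers memories with correlated noise.

\begin{table}[h]
\caption{Oblivious transfer against the memory $\cN^{\otimes\nu n}$.}\label{tab}
\begin{ruledtabular}
\begin{tabular}{lll}
{\bf Assumption on the memory}&{\bf Rate}&{\bf Reference}\\ \hline
Noiseless qubits, $\nu<1/4$&positive, depends on the memory&\cite{DFRSS}\\
Classical strong converse below rate $1/(2\nu)$&positive, depends on the memory&\cite{KWW}\\
Quantum strong converse at rate $1/\nu$&positive, depends on the memory&\cite{DFW}\\
$\nu Q(\cN)<1$&$1/2$, optimal&this paper
\end{tabular}
\end{ruledtabular}
\end{table}

The idea, stated informally, is as follows. Bob measures in secret bases that are
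close enough to the BB84 bases to preserve almost all of Alice's data, but whose
description is much longer than $n$. Think of Alice as holding halves of EPR
pairs. Bob's measurement record then names a pure state of her qubits. A memory
that loses a little quantum information gives its environment a weak test for
that state. The test can be repeated on many copies of the named state, so the
environment has far more than $n$ bits of information about the record. Alice has
at most $n$. A hash of suitable length therefore tells Alice nothing, but nearly
determines the record for the environment. To announce a valid hash, Bob must in
effect measure even the qubits that he stored.

Several ingredients come from earlier work. Forcing a measurement by committing
and opening is due to Bennett, Brassard, Cr\'epeau and Skubiszewska \cite{BBCS}.
Our bases consist of coset states \cite{CLLZ}. Ding, Harnik, Rosen and Shaltiel
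\cite{DHRS} used many-wise independent hashing to cut a sparse set down to a short
list. Cr\'epeau and Savvides \cite{CS} raised the rate of classical OT reductions
by testing that the receiver makes one consistent choice. We use a different test
for that purpose. Lemma~\ref{sampling} is a form of entanglement sampling
\cite{KR,DFW}, the proof of Lemma~\ref{uncert} is in the spirit of entropy
accumulation \cite{DFR}, and that of Lemma~\ref{alice} uses a quantum analogue of
min-entropy splitting \cite{DFRSS}.

All systems are finite dimensional, $|A|$ is the dimension of $A$, and $\log$ has
base two. We write $\|\cdot\|$ for the vector or operator norm, $\|\cdot\|_1$ and
$\|\cdot\|_2$ for the trace and Hilbert--Schmidt norms, and $\{X>a\}$ for a
spectral projector. Vectors $\psi$ need not be normalised, and $\psi^A$ denotes a
marginal. Inverses are taken on supports. We use the standard inequality
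\begin{equation}\label{dim}
X^{CD}\le |C|\,\id^C\otimes\tr_C X\qquad(X\ge0)
\end{equation}
and three known properties.

\noindent{\bf Property 1} \cite{KRS}: The least $\tr\,\sigma$ with
$\rho^{AB}\le\id\otimes\sigma^B$ equals $|A|$ times the largest overlap
$\bra{\Phi}({\rm id}\otimes\mathcal D)(\rho)\ket{\Phi}$ with a maximally entangled
state $\Phi$, over channels $\mathcal D$ on $B$. If $A$ is classical, it equals the
best probability of guessing $A$ from $B$.

\noindent{\bf Property 2} \cite{Renner}: Let a classical--quantum operator of trace
at most one have guessing probability $P$. Revealing $j$ bits multiplies $P$ by at
most $2^j$. An $\ell$-bit two-universal hash of the classical variable is uniform
and independent of the side information and the hash function, up to
$\sqrt{2^\ell P}$ in trace norm.

\noindent{\bf Property 3} \cite{CT,BT}: For a channel $\cF$, let $F(n,\cF)$ be the
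largest overlap of $({\rm id}\otimes\mathcal D\circ\cF)(\rho)$ with $n$ EPR pairs,
over all states $\rho$ and channels $\mathcal D$. If $\nu>0$ and $\nu Q(\cN)<1$,
then $F(n,\cN^{\otimes\lfloor\nu n\rfloor})\le2^{-\Omega(n)}$.

In the lemmas and the protocol, $G$ is a sufficiently large integer and
\[
n=G^9,\quad N=G^3,\quad b=G^6,\quad m=G^8,\quad\kappa=G^5,\quad
\eta=G^{-1/3},\quad\Gamma=2^{m-20G^7}.
\]
The $n$ qubits form $N$ \emph{blocks} of $b$ qubits. A \emph{group} is a set of
$G^2$ blocks, so it has $m$ qubits. For a bit $\beta$, a binary
$(b-\kappa)\times\kappa$ matrix $R$, and strings $a\in\{0,1\}^{b-\kappa}$ and
$f\in\{0,1\}^\kappa$, define the coset state
\begin{equation}\label{coset}
\ket{\beta,R,a,f}=H^\beta\,2^{-\kappa/2}\sum_{u\in\{0,1\}^\kappa}
(-1)^{f\cdot u}\ket{u,a+Ru},
\end{equation}
where $H$ is the Hadamard gate on every qubit. For fixed $(\beta,R)$ these states
form an orthonormal basis of a block. A \emph{record} $y$ of a group lists
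$(\beta_i,R_i,a_i,f_i)$ for each of its blocks. It has
$\lambda=G^2(1+b+\kappa(b-\kappa))$ bits, and $8n<\lambda\le G^{13}$. Let
$\ket{e_y}$ be the corresponding product of coset states and
$e_y=\ket{e_y}\bra{e_y}$.

We measure entanglement by the hockey-stick quantity of Sharma and Warsi \cite{SW},
\[
\cK(A\rangle B)_\rho=\min_{\sigma^B}\tr\big(\rho^{AB}-\Gamma\,\id\otimes\sigma^B\big)^+ ,
\]
where $\sigma^B$ ranges over states and $(\cdot)^+$ is the positive part. The first
lemma says that a small global loss of entanglement shows up in a random group.

\begin{lemma}\label{sampling}
Let $A$ consist of $n$ qubits, and let $\rho^{AB}\le2^{(1-\eta)n}\id\otimes\sigma^B$
for states $\rho$ and $\sigma$. For a uniformly random group $\cS$,
$\ \Ex\,\cK(A_\cS\rangle B)_\rho\le2^{-\Omega(G^{5/3})}$.
\end{lemma}
\begin{proof}See Appendix.\end{proof}

The second lemma amplifies this loss. It gives the environment $E$ tests that
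accept only a fraction $2^{-8n}$ of all records, yet almost always accept a record
produced by Bob if it describes Alice's system correctly.

\begin{lemma}\label{amplify}
Let $\psi$ be a vector on $A_\cS BEE'$, where $\cS$ is a group and $|E'|\le2^{2n}$.
Suppose $\psi^{A_\cS B}\le\Gamma\,\id\otimes\sigma^B+\Delta$ with $\sigma,\Delta\ge0$.
There are projectors $L_y$ on $E$ with $\sum_yL_y\le2^{\lambda-8n}\id$ such that
\[
\sum_j\big\|\big(e_{y_j}\otimes(\id-L_{y_j})\big)K_j\psi\big\|^2
\le4\,\tr\,\Delta+4\cdot2^{-G^2}\big(\tr\,\sigma+\|\psi\|^2\big)
\]
for all records $y_j$ and all operators $K_j$ on $B$ with $\sum_jK_j^\dagger K_j\le\id$.
\end{lemma}
\begin{proof}See Appendix.\end{proof}

{\bf Information processing task}:
Alice and Bob start with no shared correlations, and Bob has an input bit $c$. In
finitely many rounds they exchange classical messages and, on every run, at most
$n$ qubits in total. At one point they wait. There Bob applies an instrument of his
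choice, keeps its classical outcome, and must pass all his remaining quantum
information through the memory $\cF$. An honest Bob obeys this restriction too. A
dishonest Bob has no other restriction, and a dishonest Alice has none at all.
Either party may abort publicly. Otherwise Alice outputs $S_0,S_1\in\{0,1\}^\ell$
and Bob outputs $Y$.

We use stand-alone security conditions of the kind in Ref.~\cite{KWW}, with abort.
An $(n,\ell,\varepsilon)$ \emph{protocol against $\cF$} satisfies the following,
with distances in trace norm.
\begin{itemize}
\item[(C)] If both are honest then, for each $c$, with probability at least
$1-\varepsilon$ nobody aborts and $Y=S_c$.
\item[(A)] Let Alice be honest, and let $B'$ be the output of any Bob with memory
$\cF$. The unnormalised state of $S_0S_1B'$ on the event of no abort is within
$\varepsilon$ of
$\omega_0^{S_0B'}\otimes\pi^{S_1}+\omega_1^{S_1B'}\otimes\pi^{S_0}$ for some
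$\omega_0,\omega_1\ge0$. Here $\pi$ is the uniform state.
\item[(B)] Let Bob be honest, and let $A'$ be the output of any Alice. There is a
state $\omega^{A'S_0S_1}$, independent of $c$, such that for each $c$ the state of
$A'Y$ is within $\varepsilon$ of $\omega^{A'S_c}$. Here $S_0,S_1$ are classical, and
are either both strings or both the abort symbol.
\end{itemize}
The capacity $C_{\rm OT}(\cN,\nu)$ is the supremum of $\liminf\ell_n/n$ over
sequences of $(n,\ell_n,\varepsilon_n)$ protocols against
$\cN^{\otimes\lfloor\nu n\rfloor}$ with $\varepsilon_n\to0$.

We begin with the converse, which combines Lo's attack \cite{Lo} with a dimension count.

\begin{theorem}\label{converse}
There is an absolute constant $\varepsilon_0>0$ such that every
$(n,\ell,\varepsilon_0)$ protocol, against any memory $\cF$, has $\ell\le n/2$. If
$\cF$ can transmit $n$ qubits with diamond-norm error at most $\varepsilon_0$, then
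$\ell=0$.
\end{theorem}
\begin{proof}
Consider an $(n,\ell,\varepsilon)$ protocol with $\ell\ge1$. Let $T$ be the classical
transcript, and $P^c$ the law of $(S_0,S_1,T)$ on non-aborting honest runs. Apply (A)
to the honest Bob, with $B'=(T,Y)$. By (C),
\[
1-2\varepsilon\le\tr\,\omega_c+2^{-\ell}\tr\,\omega_{1-c}
\le1+\varepsilon-\tfrac12\tr\,\omega_{1-c},
\]
so $\tr\,\omega_{1-c}\le6\varepsilon$. Hence replacing $S_{1-c}$ by a fresh uniform
string changes $P^c$ by $O(\varepsilon)$. By (B), $\|P^0-P^1\|_1\le2\varepsilon$. So
under $P^0$ the pair $(S_0,S_1)$ is uniform and independent of $T$, up to
$O(\varepsilon)$.

Now let both parties run their strategies coherently, measuring only their classical
messages. For each transcript $t$ they end with a vector $\psi_{c,t}$ of Schmidt rank
at most $2^n$, because local operators do not increase this rank and each qubit sent
at most doubles it. By (B),
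$\sum_t\|\psi_{0,t}^{A'}-\psi_{1,t}^{A'}\|_1\le2\varepsilon$. Uhlmann's theorem gives
unitaries $U_t$ on Bob's side with
$\sum_t\|U_t\psi_{0,t}-\psi_{1,t}\|^2\le2\varepsilon$.

Bob runs with $c=0$, measures $Y$, applies $U_t$, and measures $Y$ again. By (C), the
projection onto the event $Y=S_c$ moves $\bigoplus_t\psi_{c,t}$ by at most
$\sqrt\varepsilon$. So he obtains both strings with probability
$1-O(\sqrt\varepsilon)$. Given $t$, his states lie in a space of dimension at most
$2^n$, so his conditional success probabilities sum to at most $2^n$ over the
$4^\ell$ pairs. Thus $1-O(\sqrt\varepsilon)\le2^{n-2\ell}$, which forces
$2\ell\le n$ for small $\varepsilon$.

At the waiting time, too, the coherent Bob's state lies in a subspace of dimension at
most $2^n$ determined by the transcript. If $\cF$ transmits $n$ qubits with error
$\varepsilon$, he can carry out this attack with memory $\cF$. But by (A) he guesses
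both strings with probability at most $\frac12(1+\varepsilon)+\varepsilon$. This is a
contradiction for small $\varepsilon$.
\end{proof}

\section{A protocol with rate approaching one half}

Fix $0<\gamma<1/30$, and put $J=\lfloor(1/2-2\gamma)N\rfloor$ and
$\ell=\lfloor(1/2-13\gamma)n\rfloor$. Let $\cC\subseteq\{0,1\}^G$ be a code with at
least $2^{\alpha G}$ words and distance greater than $6\alpha G$, with efficient
encoding and efficient correction of $2\alpha G$ errors. Concatenated codes
\cite{Justesen} provide this for an absolute constant $\alpha>0$. Fix an integer $k$
with $(1+(1-\gamma)^k)^2\le2^{\alpha/2}$, and let
$\delta=\min\{\gamma/2,\alpha/(2k)\}$. Implied constants may depend on $\gamma$.

Identify records with elements of ${\rm GF}(2^\lambda)$. For a polynomial $p$ over
this field and a field element $r$, let
\[
h_{p,r}(y)=\text{the first $\lambda-8n$ bits of }p(y)+ry .
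\]
Alice chooses $p$ so that the hash constrains Bob, and Bob chooses $r$ so that it
reveals nothing. Malformed messages are replaced by fixed valid ones.

\begin{enumerate}
\item Alice partitions the blocks uniformly at random into groups $1,\dots,G$ and
chooses a uniform bit $\theta_g$ for each group. In each block $i$ of group $g$ she
sends $H^{\theta_g}\ket{u_i,v_i}$, with uniform $u_i\in\{0,1\}^\kappa$ and
$v_i\in\{0,1\}^{b-\kappa}$.

\item For each block, Bob chooses uniform $(\beta_i,R_i)$ and measures in the basis
\eqref{coset}, obtaining $(a_i,f_i)$. Both parties wait.

\item Alice announces the partition. For $g=1,\dots,G$ in turn, she sends a uniform
polynomial $p$ of degree less than $n^2$. Bob returns a uniform $r$ and
$z=h_{p,r}(y)$, where $y$ is the record of group $g$. With probability $\gamma$,
Alice then asks him to \emph{open} the group, and he sends $y$.

\item Both abort if more than $2\gamma G$ groups were opened. Alice aborts unless each
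opened record $y$ has the announced hash and $\ket{e_y}$ has nonzero overlap with the
state she sent. She then announces $\theta_g$ and the $u_i$ for the unopened groups.
Let $I$ be the set of unopened blocks with $\beta_i=\theta_g$. For $i\in I$, Bob
computes $v_i=a_i+R_iu_i$.

\item Bob draws independent bits $c_1,\dots,c_J$, each equal to $c$ with probability
$1-\delta$. He announces a list of distinct unopened blocks $i(\iota,j)$, for
$\iota\in\{0,1\}$ and $j\le J$. The list is uniform among those in which
$i(\iota,j)\in I$ exactly when $\iota=c_j$. He aborts if there is no such list. Alice
sets $W_\iota=(v_{i(\iota,1)},\dots,v_{i(\iota,J)})$.

\item Alice chooses $2G$ disjoint $k$-element sets
$T_{\iota,j}\subseteq\{1,\dots,J\}$, for $\iota\in\{0,1\}$ and $j\le G$, uniformly at
random. Bit $j$ of the string $\xi_\iota\in\{0,1\}^G$ is a uniformly random linear
function of the entries of $W_\iota$ indexed by $T_{\iota,j}$. She chooses a uniform
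$\zeta\in\cC$ and sends the sets, the functions, $\zeta+\xi_0$ and $\zeta+\xi_1$.

Each $(\iota,j)$ for which Bob knows all $k$ entries gives him a \emph{reading} of
$\zeta_j$. He forms a word from the readings with $\iota=c$, setting missing bits to
zero, and looks for a codeword within distance $2\alpha G$. He \emph{audits} all
readings with $\iota\ne c$, and each reading with $\iota=c$ independently with
probability $(\delta/(1-\delta))^k$. He aborts if there is no such codeword or if it
contradicts an audited reading. Otherwise he sends it, and Alice aborts unless it is
$\zeta$.

\item For each $\iota$, Alice sends the syndrome of $W_\iota$ under a Reed--Solomon
code over ${\rm GF}(2^{b-\kappa})$ with $\lceil2\delta J\rceil$ check symbols. She
also sends independent two-universal functions ${\rm Ext}_\iota$ with $\ell$ output
bits, and outputs $S_\iota={\rm Ext}_\iota(W_\iota)$. Bob recovers the missing entries
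of $W_c$ and outputs ${\rm Ext}_c(W_c)$. If the recovery fails, he outputs $0^\ell$.
\end{enumerate}

To analyse a dishonest Bob, assume that
\begin{equation}\label{mem}
F(n,\cF)\le2^{-\eta n},\qquad
\text{the input and output dimensions of $\cF$ are at most }2^{2n^{3/2}}.
\end{equation}
We may let Alice send halves of EPR pairs, keep the other halves $A$, and measure them
in Step 4. We may also give Bob's instrument at the waiting time one Kraus operator per
outcome, since refining the outcome only helps him. We condition on this outcome. After
the wait, the state is then a unit vector $\psi$ on $ABE$, independent of the partition.
Here $E$ is the environment of $\cF$, and $\log|E|\le4n^{3/2}$. From then on we let Bob
discard nothing, so that he applies one Kraus operator per message. His system,
including the transcript, thus has dimension $2^{{\rm poly}(n)}$.

\begin{lemma}\label{uncert}
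Assume \eqref{mem}, and condition on a partition outside a set of probability
$2^{-\Omega(G)}$. After Step 4, the non-aborting state of the unopened $v_i$ and Bob's
system is within $2^{-\Omega(G)}$ of a classical--quantum operator on the same systems
with trace at most one and guessing probability at most $2^{-(1/2-2\gamma)n+O(G^8)}$.
\end{lemma}
\begin{proof}See Appendix.\end{proof}

So a dishonest Bob who passes the test lacks about as many of Alice's bits as an honest
one does. Steps 5--7 turn almost all of this uncertainty into OT.

\begin{lemma}\label{alice}
Under \eqref{mem}, condition {\rm(A)} holds with $\varepsilon=2^{-\Omega(G)}$.
\end{lemma}
\begin{lemma}\label{bob}
Condition {\rm(B)} holds with $\varepsilon=2^{-\Omega(G)}$.
\end{lemma}
\begin{proof}[Proofs]See Appendix.\end{proof}

\begin{theorem}\label{direct}
For every $\mathcal R<1/2$ and every sufficiently large $n$, there is a single protocol
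with $\ell\ge\mathcal Rn$ that is an $(n,\ell,2^{-\Omega(n^{1/9})})$ protocol against
every memory $\cF$ with
\[
F(n,\cF)\le2^{-n^{0.97}}
\]
and with input and output dimensions at most $2^{n^{3/2}}$. The honest parties run in
polynomial time and store no qubits during the wait, and the only qubits sent are BB84
states.
\end{theorem}
\begin{proof}
Choose $\gamma$ with $1/2-13\gamma>\mathcal R$, and run the protocol on $n'=G^9$ qubits,
where $G=\lfloor n^{1/9}\rfloor$. Appending qubits in the state $\ket0$ to a code shows
that $F(n',\cF)\le2^{n-n'}F(n,\cF)$. Since $n-n'=O(G^8)$, $n^{0.97}\ge G^{8.73}$ and
$\eta n'=G^{26/3}$, condition \eqref{mem} holds for $n'$. Lemmas~\ref{alice}
and~\ref{bob} give (A) and (B).

An honest Bob always passes the check of opened records, and he computes the correct
$v_i$ for $i\in I$. An honest run can therefore fail only if more than $2\gamma G$
groups are opened, fewer than $J$ unopened blocks lie inside or outside $I$, more than
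$\alpha G$ readings with $\iota=c$ are missing, or more than $2\delta J$ of the $c_j$
differ from $c$. These readings are missing independently, each with probability at
most $k\delta\le\alpha/2$. By Hoeffding's inequality the four events have total
probability $2^{-\Omega(G)}$, which gives (C). Bob's measurement uses only Hadamard and
CNOT gates and single-qubit measurements, and all classical steps take polynomial time.
\end{proof}

\begin{theorem}\label{capacity}
Equation \eqref{main} holds for every finite-dimensional channel $\cN$ and every $\nu>0$
with $\nu Q(\cN)\ne1$.
\end{theorem}
\begin{proof}
If $\nu Q(\cN)<1$, Property 3 and Theorem~\ref{direct} give every rate below $1/2$, and
Theorem~\ref{converse} excludes larger rates. If $\nu Q(\cN)>1$, the memory transmits $n$
qubits with vanishing diamond-norm error \cite{KW}. Theorem~\ref{converse} then gives
$\ell=0$ for large $n$.
\end{proof}

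For a perfect memory of $q\le n$ qubits, $F(n,\cF)=2^{q-n}$. The rate $1/2$ is thus
attainable for all $q\le n-n^{0.97}$, while nothing is attainable for $q\ge n$. For the
$d$-dimensional erasure channel with erasure probability $p$, the example of
Ref.~\cite{SW}, one has $Q=(1-2p)^+\log d$ \cite{BDS}. The OT capacity drops from $1/2$
to zero as $\nu(1-2p)\log d$ crosses one.

In summary, when the sender is unrestricted and the qubits travel without noise, the
quantum capacity of the receiver's memory decides whether OT is possible, and below the
threshold the memory has no effect on the optimal rate. We have not settled the boundary
$\nu Q=1$, noisy transmission, or the optimal rate when both dishonest parties have
limited memory. Our error is only stretched-exponentially small, and the parameters were
chosen to simplify the proof rather than for practical block lengths.

\appendix
\section{Appendix}

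\section{Proof of Lemma \ref{sampling}}

By the minimax theorem,
$\cK(A_\cS\rangle B)=\max_{0\le X\le\id}\,[\tr\,\rho X-\Gamma\|\tr_{A_\cS}X\|]$, where
$X$ acts on $A_\cS B$. The maximum is non-negative, so a maximiser $X_\cS$ satisfies
$\tr_{A_\cS}X_\cS\le\id/\Gamma$ and $\cK(A_\cS\rangle B)\le\tr\,\rho X_\cS$. By
\eqref{dim}, every set of blocks $\cS'\subseteq\cS$ obeys
\begin{equation}\label{sub}
\tr_{A_{\cS'}}X_\cS^2\le\tr_{A_{\cS'}}X_\cS\le2^{-b|\cS'|+20G^7}\id .
\end{equation}

Take $M=G\lceil16/\eta\rceil\le17G^{4/3}$ independent random groups
$\cS_1,\dots,\cS_M$. Let $U$ be their union and $V=X_{\cS_1}\cdots X_{\cS_M}$. In
$VV^\dagger$, trace out $\cS_j\setminus\bigcup_{i<j}\cS_i$ for $j=M,M-1,\dots,1$. At each
step only the innermost factor $X_{\cS_j}^2$ acts on these blocks, so \eqref{sub}
applies. After tracing out the blocks outside $U$ as well, we have
$\tr_AVV^\dagger\le2^{n-2b|U|+20G^7M}\id$. Now $20G^7M\le\eta n/4$. If
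$|U|\ge(1-\eta/8)N$, it follows that
\[
|\tr\,\rho V|^2\le\tr\,\rho VV^\dagger
\le2^{(1-\eta)n}\,\|\tr_AVV^\dagger\|\le2^{-\eta n/2}.
\]
A fixed set of at least $\eta N/8$ blocks is missed by all $M$ groups with probability at
most $(1-\eta/8)^{MG^2}\le e^{-2N}$. There are at most $2^N$ such sets, so
$|U|<(1-\eta/8)N$ has probability at most $e^{-N}$. With $\bar X=\Ex X_\cS$, Jensen's
inequality gives
\[
(\tr\,\rho\bar X)^M\le\tr\,\rho\bar X^M=\Ex\,\tr\,\rho V\le e^{-N}+2^{-\eta n/4}.
\]
The lemma follows because $N/M\ge G^{5/3}/17$.

\section{Proof of Lemma \ref{amplify}}

Write $A=A_\cS$, $\epsilon=2^{-G^2}$, $\epsilon_1=2^{-\kappa/2}$ and $t=G^2$.

\emph{A test on $AEE'$.} We first smooth $\psi$, much as in Ref.~\cite{DR}. Put
$X=\Gamma\id\otimes\sigma$ and $\psi'=X(X+\Delta)^{-1}\psi$. Then
$\psi'^{AB}\le X(X+\Delta)^{-1}X\le X$. In the same way
$\psi-\psi'=\Delta(X+\Delta)^{-1}\psi$ has squared norm at most $\tr\,\Delta$.

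The vector $\chi=\sigma^{-1/2}\psi'$ has $\chi^{AB}\le\Gamma\id$. Complementary marginals
have the same nonzero eigenvalues, so $\chi^{EE'}\le\Gamma\id$. Let
$T=\{\chi^{AEE'}>\epsilon\}$. The marginal of $(\id-T)\chi$ on $AEE'$, and hence on $B$,
is at most $\epsilon\id$. Since $\psi'=\sigma^{1/2}\chi$ and $T\le\chi^{AEE'}/\epsilon$,
\begin{equation}\label{test}
\tr_AT\le(\Gamma/\epsilon)\id,\qquad
\|(\id-T)\psi\|^2\le2\,\tr\,\Delta+2\epsilon\,\tr\,\sigma .
\end{equation}

\emph{Copies of a coset state.} Expand $t$ copies of \eqref{coset} as a sum over
$(u_1,\dots,u_t)$, and keep only the affinely independent tuples. The discarded part has
squared norm at most $2^{t-\kappa}$. The outer product of the remaining vector is at most
the projector onto the vectors $\bigotimes_jH^\beta\ket{u_j,a+Ru_j}$ that occur in it. For
an affinely independent tuple and uniform $(R,a)$, the strings $a+Ru_j$ are independent
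and uniform. So the average of this projector is at most $2^{-t(b-\kappa)}\id$. Taking the
product over the blocks gives vectors $\ket{\tilde e_y}$ on $t$ copies of $A$ with
\begin{equation}\label{design}
\big\|\ket{e_y}^{\otimes t}-\ket{\tilde e_y}\big\|^2\le G^22^{t-\kappa}\le\epsilon_1,\qquad
\Ex_y\ket{\tilde e_y}\bra{\tilde e_y}\le2^{-t(m-G^7)}\id ,
\end{equation}
where $y$ is uniform.

\emph{Repeating the test.} Let $V=T^{(1)}\cdots T^{(t)}$, where $T^{(j)}$ is $T$ acting on
the $j$th copy of $A$ and on $EE'$. Tracing out the copies from last to first shows that
$\tr_{A^t}VV^\dagger\le(\Gamma/\epsilon)^t\id$. On $EE'$ define
$T_y=\bra{e_y}T\ket{e_y}$ and
$\widetilde T_y=\bra{\tilde e_y}VV^\dagger\ket{\tilde e_y}$. Since
$T_y^t=\bra{e_y}^{\otimes t}V\ket{e_y}^{\otimes t}$, Eq.~\eqref{design} gives
\[
T_y^{2t}\le\bra{e_y}^{\otimes t}VV^\dagger\ket{e_y}^{\otimes t}
\le2\widetilde T_y+2\epsilon_1\id,\qquad
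\Ex_y\widetilde T_y\le\big(2^{-m+G^7}\Gamma/\epsilon\big)^t\id=2^{-19n+G^4}\id .
\]
Define $L_y=\{\,|E'|\,\tr_{E'}\widetilde T_y>\epsilon_1\}$ on $E$. Then
\[
\Ex_yL_y\le\epsilon_1^{-1}|E'|^2\,2^{-19n+G^4}\id\le2^{-8n}\id .
\]
By \eqref{dim}, a unit vector $\phi$ on $EE'$ with $L_y\phi=0$ has
$\bra\phi\widetilde T_y\ket\phi\le\epsilon_1$. Therefore
$\bra\phi T_y\ket\phi^{2t}\le\bra\phi T_y^{2t}\ket\phi\le4\epsilon_1\le\epsilon^{2t}$.
This means that $\|(\id-L_y)\bra{e_y}T\|^2\le\epsilon$.

Finally split $\psi=T\psi+(\id-T)\psi$ and note that $T$ commutes with each $K_j$. The sum
in the lemma is at most $2\epsilon\|\psi\|^2+2\|(\id-T)\psi\|^2$, and \eqref{test}
completes the proof.

\section{Proof of Lemma \ref{uncert}}

Let $\Pi_y^\theta$ project onto the span of the vectors $H^\theta\ket x$ that have nonzero
overlap with $\ket{e_y}$. One of $\Pi_y^0,\Pi_y^1$ imposes the $Z$-type stabilisers of
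$e_y$ and the other its $X$-type stabilisers. They commute and their product is $e_y$.
Alice never reveals the basis of an opened group, so her overlap test is described by
\begin{equation}\label{gap}
\Omega_y=\tfrac12(\Pi_y^0+\Pi_y^1)\le\tfrac12(\id+e_y).
\end{equation}
Let $d_\theta(y)$ be $b$ times the number of blocks of $y$ with $\beta_i\ne\theta$. In the
conjugate basis, the state \eqref{coset} is spread evenly over $2^{b-\kappa}$ strings.
Hence
\begin{equation}\label{overlap}
d_0(y)+d_1(y)=m,\qquad|\bra xH^\theta\ket{e_y}|^2\le2^{-d_\theta(y)+G^7}.
\end{equation}

\emph{One round.} Let $\Psi,\sigma,\Delta$ satisfy the hypotheses of Lemma~\ref{amplify},
with $\log|E|\le4n^{3/2}$. Run one round of Step 3 on $\Psi$. For $j=(p,r,z)$, let
$\Psi_j$ be the vector after Bob's reply, including the factor $\sqrt{\Pr[p]}$. Let
$\Psi_{j,y}$ be the vector after he is asked to open and answers $y$. Put $\mu=\gamma^2/4$.

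We claim that there are observables $\Xi_{j,\theta}$ on $A_\cS E$, with eigenvalues in
$\{0,\dots,m\}$, such that for all $x$ and $l$,
\begin{equation}\label{flat}
\big\|\bra xH^\theta\{\Xi_{j,\theta}=l\}\big\|^2\le2^{-l+2G^7},
\end{equation}
and such that $D_{j,\theta}=\frac12\id-\Xi_{j,\theta}/m$ satisfies
\begin{equation}\label{round}
\sum_j\Big[(1-\gamma)\,\Ex_\theta\|e^{\mu D_{j,\theta}}\Psi_j\|^2
+\gamma\!\!\sum_{y:\,h_{p,r}(y)=z}\!\!\|\Omega_y^{1/2}\Psi_{j,y}\|^2\Big]
\le\Big(1+\frac{\gamma^3}4\Big)\|\Psi\|^2+4\,\tr\,\Delta+2^{2-G^2}\tr\,\sigma .
\end{equation}

Take the projectors $L_y$ of Lemma~\ref{amplify}. They do not depend on $p$. Fix $(r,z)$
and let $\Lambda=\sum_{y:\,h_{p,r}(y)=z}L_y$. Over the choice of $p$, the events
$h_{p,r}(y)=z$ are $n^2$-wise independent with probability $2^{8n-\lambda}$, so
$\Ex\Lambda\le\id$.

For independent Hermitian matrices,
$\Ex\,\tr\exp\sum X_y\le\tr\exp\sum\ln\Ex e^{X_y}$ \cite{Tropp}. If the events were fully
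independent, this would give $\Ex\,\tr\,e^\Lambda\le e^{e-1}|E|\le6|E|$, and hence
$\Ex\,\tr\,\Lambda^{n^2}\le6|E|\,(n^2)!$. This moment is the same under $n^2$-wise
independence. So $\Pr[\|\Lambda\|>2n^2]\le6|E|2^{-n^2}$.

Call $p$ \emph{good} if $\|\Lambda\|\le2n^2$ for all $(r,z)$. There are at most
$2^{2\lambda}$ such pairs, so $p$ is good except with probability $2^{-n}$. For other $p$
set $\Xi_{j,\theta}=0$. They contribute at most $2^{1-n}\|\Psi\|^2$ to \eqref{round}.

For good $p$, define
\[
O_\theta=\sum_{y:\,h_{p,r}(y)=z}2^{d_\theta(y)}e_y\otimes L_y,\qquad
\Xi_{j,\theta}=\sum_{l=1}^m\{O_\theta\ge2^l\}.
\]
By \eqref{overlap},
$\bra xH^\theta O_\theta H^\theta\ket x\le2n^22^{G^7}\id\le2^{2G^7}\id$. For $l\ge1$ we
have $\{\Xi_{j,\theta}=l\}\le2^{-l}O_\theta$, which proves \eqref{flat}. The case $l=0$ is
trivial.

Let $h_{p,r}(y)=z$, and let $\phi$ be a unit vector fixed by $e_y\otimes L_y$. Since
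$e_y\otimes L_y\le2^{-d_\theta(y)}O_\theta$, we have
$\|\{O_\theta<2^l\}\phi\|^2\le2^{l-d_\theta(y)}$. Summing over $l\le d_\theta(y)$ gives
$\bra\phi\Xi_{j,\theta}\ket\phi\ge d_\theta(y)-2$. So $\bar D=\Ex_\theta D_{j,\theta}$
satisfies $\bra\phi\bar D\ket\phi\le2/m$.

Split each $\Psi_{j,y}$ with the correct hash into its projection by $e_y\otimes L_y$ and a
remainder. If the hash is wrong, count all of $\Psi_{j,y}$ as remainder. The squared norms
of the remainders sum to $s_j+s_j'$, where
\[
s_j=\|\Psi_j\|^2-\sum_{y:\,h_{p,r}(y)=z}\|e_y\Psi_{j,y}\|^2,\qquad
s_j'=\sum_{y:\,h_{p,r}(y)=z}\big\|\big(e_y\otimes(\id-L_y)\big)\Psi_{j,y}\big\|^2 .
\]
The operator $\bar D$ does not act on $B$, and $\|\bar D\|\le1/2$. Hence
\[
\bra{\Psi_j}\bar D\ket{\Psi_j}=\sum_y\bra{\Psi_{j,y}}\bar D\ket{\Psi_{j,y}}
\le\frac2m\|\Psi_j\|^2+\sqrt{s_j+s_j'}\,\|\Psi_j\| .
\]
Using $e^x\le1+x+x^2$ for $|x|\le1$, and then the arithmetic--geometric mean inequality,
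\[
\Ex_\theta\|e^{\mu D_{j,\theta}}\Psi_j\|^2
\le\Big(1+\mu^2+\frac{4\mu}m+\frac{2\mu^2}\gamma\Big)\|\Psi_j\|^2
+\frac\gamma2(s_j+s_j').
\]
By \eqref{gap}, the sum over $y$ in \eqref{round} is at most $\|\Psi_j\|^2-s_j/2$. The total
coefficient of $s_j$ in \eqref{round} is therefore non-positive. Lemma~\ref{amplify} bounds
$\sum_js_j'$, and $\mu^2+2\mu^2/\gamma\le3\gamma^3/16$. The other corrections to the
coefficient of $\|\Psi\|^2$ vanish as $G$ grows. This proves \eqref{round}.

\emph{All rounds.} By \eqref{mem} and Property 1, Lemma~\ref{sampling} applies to
$\psi^{AB}$. Use Markov's inequality and a union bound over the groups. Outside a set of
partitions of probability $2^{-\Omega(G^{5/3})}$, every group $g$ satisfies
\[
\psi^{A_gB}\le\Gamma\,\id\otimes\sigma_g+\Delta_g,\qquad
\tr\,\sigma_g=1,\quad\tr\,\Delta_g\le2^{-\Omega(G^{5/3})},
\]
with $\sigma_g,\Delta_g\ge0$. Fix such a partition.

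For a transcript $\tau$ of the first $g$ rounds, let $K_\tau$ be the product of Bob's Kraus
operators, multiplied by the square root of the probability of Alice's choices. Then
$\sum_\tau K_\tau^\dagger K_\tau=\id$. Let $\psi_\tau$ be $K_\tau\psi$ with
$\Omega_y^{1/2}$ applied to each opened group, or zero if an opened record has the wrong
hash.

We choose observables $\Xi_1,\Xi_2,\dots$ recursively. The observable $\Xi_g$ acts on
$A_gE$ and depends only on $\theta_g$ and on the transcript up to Bob's hash in round $g$.
Put $D_g=\frac12\id-\Xi_g/m$. For uniform $\theta\in\{0,1\}^g$ and uniform
$\varphi\in\frac{2\pi}{n+1}\{0,\dots,n\}$, define
\[
\psi_{\tau,\theta,\varphi}=\prod_{g'\le g\ \text{unopened}}
e^{\mu D_{g'}+{\rm i}\varphi\Xi_{g'}}\ \psi_\tau,\qquad
Z_g=\sum_\tau\Ex_{\theta,\varphi}\|\psi_{\tau,\theta,\varphi}\|^2 .
\]
Later factors stand to the left. They need not commute with earlier ones, but they commute
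with Bob's operators and with the tests on other groups.

To define $\Xi_{g+1}$ after the transcript $\tau$, apply the one-round claim to
\[
\Psi_\tau=\big(2^g(n+1)\big)^{-1/2}\sum_{\theta,\varphi}
\psi_{\tau,\theta,\varphi}\otimes\ket{\theta,\varphi}.
\]
Here $E'$ consists of the label register and all groups other than $g+1$, so
$|E'|\le2^{2n}$. The resulting observable does not act on $E'$, so it is the same for all
labels. The vector $\Psi_\tau$ arises from $K_\tau\psi$ by an operator of squared norm at
most $e^{\mu G}$ that acts outside $A_{g+1}B$. The claim therefore applies with
$\sigma=e^{\mu G}K_\tau\sigma_{g+1}K_\tau^\dagger$ and
$\Delta=e^{\mu G}K_\tau\Delta_{g+1}K_\tau^\dagger$. The factor
$e^{{\rm i}\varphi\Xi_{g+1}}$ is unitary, so summing \eqref{round} over $\tau$ gives
\[
Z_{g+1}\le(1+\gamma^3/4)Z_g+2^{-\Omega(G^{5/3})},\qquad\text{and hence}\qquad
Z_G\le2e^{\gamma^3G/4}.
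\]

For a complete transcript with $G'$ unopened groups, write
\[
\psi_\tau=\sum_{s=0}^n\psi_{\tau,\theta}^{(s)},\qquad
\psi_{\tau,\theta}^{(s)}=\sum_{(l_g):\,\sum_gl_g=s}\ \prod_{g\ \text{unopened}}
\{\Xi_g=l_g\}\ \psi_\tau .
\]
Parseval's identity in $\varphi$ gives
$Z_G=\sum_\tau\Ex_\theta\sum_se^{2\mu(G'/2-s/m)}\|\psi_{\tau,\theta}^{(s)}\|^2$.

Restrict to $G'\ge(1-2\gamma)G$, since otherwise Alice aborts. If $s<(1/2-2\gamma)n$, then
$G'/2-s/m>\gamma G$. By the Cauchy--Schwarz inequality,
\[
\sum_\tau\Ex_\theta\Big\|\sum_{s<(1/2-2\gamma)n}\psi_{\tau,\theta}^{(s)}\Big\|^2
\le(n+1)e^{-\gamma^3G/2}Z_G=2^{-\Omega(G)}.
\]
The non-aborting state is obtained by measuring the unopened groups of the vectors
$\psi_\tau$ in the bases $\theta$. Deleting the terms with $s<(1/2-2\gamma)n$ changes it by
$2^{-\Omega(G)}$.

Each $(\tau,\theta)$ leaves at most $(m+1)^G$ terms $\prod_g\{\Xi_g=l_g\}\psi_\tau$. For
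every string $x$ on the unopened groups, \eqref{flat} gives
\[
\Big\|\bra xH^\theta\prod_g\{\Xi_g=l_g\}\Big\|^2
\le\prod_g\big\|\bra{x_g}H^{\theta_g}\{\Xi_g=l_g\}\big\|^2\le2^{-(1/2-2\gamma)n+2G^8}.
\]
These operators commute with any measurement on $B$. So on each term, Bob guesses $x$ with
probability at most $2^{-(1/2-2\gamma)n+2G^8}\|\psi_\tau\|^2$. Adding the terms costs a
factor at most $(m+1)^{2G}$, and announcing the $u_i$ costs at most $2^{\kappa N}=2^{G^8}$.
We have $\sum_\tau\|\psi_\tau\|^2\le1$. Rescaling by $1-2^{-\Omega(G)}$, if needed, makes
the trace at most one and completes the proof.

\section{Proof of Lemma \ref{alice}}

Condition (A) is preserved under mixtures, so we may condition as in Lemma~\ref{uncert} and
start from the operator it provides. After Step 5, let $\rho_w$ be Bob's unnormalised state
when $(W_0,W_1)=w=(w_0,w_1)$. The unlisted blocks contain at most $4\gamma n+2b$ bits, which
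he could guess at random. By Property 1 there is therefore a state $\sigma_0$ with
$\rho_w\le2^{-h}\sigma_0$ for all $w$, where $h=(1/2-7\gamma)n$.

Let $\mathcal T$ be the completely positive, trace non-increasing map from $W_0W_1B$ to
$S_0S_1B'$ that describes Steps 6 and 7 on the event of no abort.

\emph{Splitting the state.} Obtain $\sigma$ by rounding the eigenvalues of
$\sigma_0+\sum_w\rho_w+\id/|B|$ up to powers of two. Then $\tr\,\sigma\le6$, and $\sigma$ has
$J_\sigma={\rm poly}(n)$ distinct eigenvalues. Let $\mathcal P$ be the pinching onto its
eigenspaces, so that $X\le J_\sigma\mathcal P(X)$ for $X\ge0$. Put $\epsilon=2^{-2\gamma n}$
and
\[
P_{w_0}=\Big\{\sigma^{-1}\mathcal P\Big(\sum_{w_1}\rho_w\Big)>\epsilon\Big\},\qquad
P'_{w_1}=\Big\{\sigma^{-1}\mathcal P\Big(\sum_{w_0}\rho_w\Big)>\epsilon\Big\}.
\]
These projectors commute with $\sigma$, and
\begin{equation}\label{proj}
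\sum_{w_0}P_{w_0}\le\id/\epsilon,\qquad
(\id-P_{w_0})\Big(\sum_{w_1}\rho_w\Big)(\id-P_{w_0})\le J_\sigma\epsilon\,\sigma .
\end{equation}
The same bounds hold for $P'$. Write $\phi_w=\rho_w^{1/2}=\phi_w^0+\phi_w^1+\phi_w^2$, where
\[
\phi^0_w=P_{w_0}\phi_w,\qquad\phi^1_w=P'_{w_1}(\id-P_{w_0})\phi_w,\qquad
\phi^2_w=(\id-P'_{w_1})(\id-P_{w_0})\phi_w .
\]
Let $\rho^i$ be the classical--quantum operator with blocks
$\rho_w^i=\phi_w^i\phi_w^{i\dagger}$. Each has trace at most one, and
\begin{equation}\label{pieces}
\rho_w^0\le2^{-h}\sigma P_{w_0},\qquad\rho_w^1\le2^{-h}\sigma P'_{w_1}.
\end{equation}

\emph{The part $\rho^2$ fails the test.} We have
$\phi_w^2=(\id-P_{w_0})\phi_w-\phi_w^1=(\id-P'_{w_1})(\phi_w-\phi_w^0)$. By \eqref{proj} and
\eqref{pieces}, both $\sum_{w_1}\rho_w^2$ and $\sum_{w_0}\rho_w^2$ are at most
$2(J_\sigma\epsilon+2^{-h}/\epsilon)\sigma$. On $\rho^2$, each of $W_0$ and $W_1$ thus has
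guessing probability at most ${\rm poly}(n)\,\epsilon$.

Let $\bar\rho=\sum_w\rho_w^2$, and let $\hat W$ be the guess of $W$ made by the pretty good
measurement \cite{BK}. The pair $(W,\hat W)$ has weights
$\tr\,\bar\rho^{-1/2}\rho_w^2\,\bar\rho^{-1/2}\rho^2_{\hat w}$, of total at most one. For each
$\iota$, the event that $\hat W_\iota$ and $W_\iota$ differ in at most $\gamma J$ entries has
weight at most $2^{J+\gamma Jb}{\rm poly}(n)\,\epsilon\le2^{-\gamma n}$. Otherwise a random
correction of $\hat W_\iota$ would guess $W_\iota$ too well.

Now suppose that they differ in more than $\gamma J$ entries for both $\iota$. Let
$\xi=(\xi_0,\xi_1)$ and $\hat\xi$ be the parities of $W$ and $\hat W$. If the $2Gk$ indices in
Step 6 were independent, each with its own random linear function, then $\xi=\hat\xi$ would
have probability at most $[\frac12(1+(1-\gamma)^k)]^{2G}$. Since $J=\Omega(G^3)$, such indices
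are distinct with probability at least $1/2$. Altogether,
\begin{equation}\label{coll}
\Pr[\xi=\hat\xi]\le2\cdot4^{-G}2^{\alpha G/2}+2\cdot2^{-\gamma n}.
\end{equation}

Fix the sets and the functions, and let $\varrho_\xi$ be the sum of the $\rho_w^2$ with
parities $\xi$. On receiving $d=\xi+(\zeta,\zeta)$, Bob answers with a measurement
$\{M^d_\zeta\}_\zeta$. He passes with probability
$P=|\cC|^{-1}\sum_{\xi,\zeta}\tr\,\varrho_\xi M_\zeta^{\xi+(\zeta,\zeta)}$. By the
Cauchy--Schwarz inequality,
\[
P^2\le\frac1{|\cC|^2}\sum_{\xi,\zeta}\|\bar\rho^{-1/4}\varrho_\xi\bar\rho^{-1/4}\|_2^2\,
\sum_{d,\zeta}\|\bar\rho^{1/4}M^d_\zeta\bar\rho^{1/4}\|_2^2
\le\frac{4^G}{|\cC|}\sum_\xi\|\bar\rho^{-1/4}\varrho_\xi\bar\rho^{-1/4}\|_2^2 .
\]
The last sum is the weight of the event $\xi=\hat\xi$. Averaging and using \eqref{coll} gives
$\tr\,\mathcal T(\rho^2)\le2^{-\Omega(G)}$. Apply the Cauchy--Schwarz inequality to a dilation
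of $\mathcal T$. It shows that every cross term containing $\phi^2$ is also mapped to an
operator of trace norm $2^{-\Omega(G)}$.

\emph{The parts $\rho^0$ and $\rho^1$ each hide one string.} By \eqref{proj} and
\eqref{pieces}, the probability on $\rho^0$ of guessing $W_1$ from $B$ and $W_0$ is at most
$6\cdot2^{-h}/\epsilon$. The parities and the syndrome of $W_1$ have at most $\gamma n$ bits in
total. Given these as well, the probability is at most $6\cdot2^{-(1/2-10\gamma)n}$. By
Property 2, $\mathcal T(\rho^0)$ is within $2^{-\Omega(n)}$ of
$\omega_0^{S_0B'}\otimes\pi^{S_1}$ for some $\omega_0\ge0$. In the same way,
$\mathcal T(\rho^1)$ is within $2^{-\Omega(n)}$ of $\omega_1^{S_1B'}\otimes\pi^{S_0}$ for some
$\omega_1\ge0$.

\emph{These two parts do not interfere.} Fix all of Alice's random choices in Steps 6 and 7.
The map $\mathcal T$ then depends on $w$ only through $o=(o_0(w_0),o_1(w_1))$. Here $o_\iota$
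lists the parities, the syndrome and the hash of $w_\iota$, and it takes at most
$2^{\ell+\gamma n}$ values. It suffices to bound $\sum_o\|X_o\|_1$, where
$X_o=\sum_{w\mapsto o}\phi_w^0\phi_w^{1\dagger}$.

Factor $X_o=\mathsf R_o\mathsf M_o\mathsf C_o$ into a block row, a block matrix and a block
column, indexed by the $w_0\mapsto o_0$ and the $w_1\mapsto o_1$:
\[
\mathsf R_o=[\sigma^{1/2}P_{w_0}]_{w_0},\qquad
\mathsf M_o=[\sigma^{-1/2}\phi_w\phi_w^{1\dagger}]_{w_0,w_1},\qquad
\mathsf C_o=[P'_{w_1}]_{w_1}.
\]
By \eqref{proj}, $\sum_o\|\mathsf R_o\|_2^2\le6\cdot2^{\ell+\gamma n}/\epsilon$ and
$\|\mathsf C_o\|^2\le1/\epsilon$. Since $\|\sigma^{-1/2}\phi_w\|^2\le2^{-h}$, we also have
$\sum_o\|\mathsf M_o\|_2^2\le2^{-h}$. The H\"older and Cauchy--Schwarz inequalities give
\[
\Big(\sum_o\|X_o\|_1\Big)^2\le6\cdot2^{\ell+\gamma n-h}/\epsilon^2\le6\cdot2^{-\gamma n}.
\]
Hence $\mathcal T(\rho)$ is within $2^{-\Omega(G)}$ of
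$\mathcal T(\rho^0)+\mathcal T(\rho^1)$, which proves (A).

\section{Proof of Lemma \ref{bob}}

\emph{The hashes reveal almost nothing.} Let $\tau$ be a transcript of Steps 3 and 4, completed
by default messages if there is an abort. Feed Alice the messages of Bob in $\tau$ and project
onto her own messages in $\tau$. This gives an unnormalised state $\rho_\tau$ of her system and
the $n$ qubits she sent. Its trace is the product of the conditional probabilities of her
messages.

Put $v_i=a_i+R_iu_i$ for every unopened block. Bob obtains the record $y$ with the POVM element
$2^{m-\lambda}e_y$, and he chooses each $r$ with probability $2^{-\lambda}$. So Alice's state,
jointly with $\tau$ and the unopened values $(\beta_i,v_i)$, is the trace over the $n$ qubits of
$\rho_\tau\bigotimes_gM_g$, where
\[
M_g=2^{-\lambda}\sum_{y\in\mathcal Z_g}\mathbf 1[h_{p,r}(y)=z]\,2^{m-\lambda}e_y .
\]
For an opened group, $\mathcal Z_g$ contains only the announced record. For an unopened group,
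it contains the records consistent with the values $(\beta_i,u_i,v_i)$.

For each unopened group, replace the indicator by $2^{8n-\lambda}$ and call the result $M_g'$.
Whatever $p$ is, two distinct records have the same hash for exactly a fraction
$2^{8n-\lambda}$ of the values $r$. For fixed $p$ and $\mathcal Z_g$, this gives
\[
\Ex_r\sum_z\|2^\lambda(M_g-M_g')\|_2^2\le\sum_y\|2^{m-\lambda}e_y\|_2^2=2^{2m-\lambda}.
\]
There are $2^{\lambda-8n}$ values of $z$, so the Cauchy--Schwarz inequality gives
$\sum_{r,z}\|M_g-M_g'\|\le2^{m-4n}$. Summing over the at most $2^{2m}$ values of
$(\beta_i,u_i,v_i)$ in the group gives $2^{3m-4n}$.

For fixed $p$, the sum of $\|M_g\|$ over $r$, $z$, both opening decisions, and all values of
$y$ or $(\beta_i,u_i,v_i)$ is at most $2^m(1+2^{G^7})\le2^{2m}$. The same bound holds after the
replacement. Now replace one group at a time and sum over transcripts from the last message to
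the first. Alice's partition, polynomials and bases are averaged with their conditional
probabilities. The conditional probabilities of her opening decisions and of the $u_i$ are
bounded by one. The total change in trace norm is at most $G\,2^{2n}2^{3m-4n}\le2^{-n}$.

After the replacement, an unopened block contributes the factor
$\frac12N^{\beta_i,u_i}_{v_i}$, where $\{N^{\beta,u}_v\}_v$ is a POVM for each $(\beta,u)$. Bob
never uses $v_i$ when $\beta_i\ne\theta_g$. We may therefore measure every unopened block with
$N^{\theta_g,u_i}$ and then give Bob the outcomes on a uniformly random set $I$. Given which
blocks are unopened, $I$ is independent of Alice's system, the transcript and all the outcomes
$v_i$. Normalising this state adds an error of at most $2^{-n}$. We use it from now on.

\emph{The later messages reveal almost nothing.} Whether Bob aborts in Step 5 depends only on
the numbers of unopened blocks inside and outside $I$. If he does not abort, symmetry under
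permutations of the unopened blocks makes his list uniform, whatever $c,c_1,\dots,c_J$ are. So
Alice's message in Step 6 and the $v_i$ are jointly independent of these bits.

Fix that message, the list and the $v_i$. Let $z_\iota\in\{0,1\}^G$ be the word of readings that
Bob would obtain if he knew all of $W_\iota$. The sets $T_{\iota,j}$ are disjoint. So for either
value of $c$, each pair $(\iota,j)$ is audited independently with probability $\delta^k$. Except
with probability $2^{-\Omega(G)}$, the word that Bob decodes is within distance $\alpha G$ of
$z_c$. On that event there are two cases.

If some codeword is within $\alpha G$ of both $z_0$ and $z_1$, Bob finds it for either $c$. His
reply is then determined by the audited set, whose law does not depend on $c$.

Otherwise, any codeword he finds is within $3\alpha G$ of $z_c$. There is at most one such
codeword, so it does not depend on his random choices. It differs from $z_0$ or from $z_1$ in
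more than $\alpha G$ places. The audit misses all of them with probability at most
$(1-\delta^k)^{\alpha G}$. So he aborts for either $c$, except with probability
$2^{-\Omega(G)}$.

Bob sends nothing further. Hence the joint law of the full transcript and the $v_i$ changes by
at most $2^{-\Omega(G)}$ when $c$ changes. Given these classical data, Alice's output is
independent of $c$ and of Bob's private choices. Define $\omega$ by drawing the data and her
output as for $c=0$. Then draw each $S_\iota$ from the conditional law of $Y$ given the data and
$c=\iota$. On an aborting transcript both are the abort symbol, and on any other we use $0^\ell$
if this law is undefined. The state $\omega$ satisfies (B).

\end{document}
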